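# Decomposability and the mutual independence of conditional independence tests

Claude

*Autonomous unpublished manuscript*

## Summary

When edges are added to a decomposable graph by moves that keep it decomposable, the Gaussian likelihood ratio statistics of the successive moves are mutually independent under the initial model. We prove a converse for arbitrary families of conditional independence statistics, with univariate or multivariate blocks. Such a family is mutually independent, for some covariance matrix and some sample size not smaller than the dimension, if and only if it is part of a sequence of such moves. The same condition characterises the sums of conditional mutual informations that are always bounded by the total correlation, and it can be checked in polynomial time. We also determine which families of true hypotheses give independent statistics throughout the Gaussian model of a given graph, which may be directed and acyclic, or undirected and not necessarily decomposable. The proofs rest on a structure theorem for the minimal families that violate the condition.

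*Some key words*: Decomposable graph; Determinantal inequality; Graphical Gaussian model; Partial correlation; Total correlation; Wishart distribution.

## 1. Tests of conditional independence

### 1·1. *Introduction*

This paper is concerned with the joint distribution of several tests of conditional independence computed from one Gaussian sample, and in particular with when they are exactly independent.

The question arises from the sampler of Giudici & Green (1999), who characterise the edges that can be added to a decomposable graph without destroying decomposability. Adding such an edge $(a,b)$ changes the likelihood through only four sets, $S$, $S\cup a$, $S\cup b$ and $S\cup a\cup b$, and frees one partial correlation. Along a sequence of additions, the corresponding sample partial correlations are independent under the initial model. Decomposability enters that paper for the sake of local computation. We ask whether it is in fact forced by independence: if a handful of partial correlations are independent, must they all occur in one such sequence?

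Sufficient conditions for independence are well known. For nested decomposable models see Frydenberg & Lauritzen (1989) and Lauritzen (1996, Ch. 5). Lewandowski et al. (2009) prove independence for the partial correlations on the regular vines of Bedford & Cooke (2002), and Kurowicka (2014) works with sequences of decomposable graphs. The closest converse known to us is that of Brown (1987), who characterises the independent sets of ordinary correlations from independent normal samples.

There is a parallel literature on determinants and entropies. Johnson & Barrett (1985) give tree-structured extensions of Hadamard's inequality, and Kashimura et al. (2011) study the ways of writing one conditional mutual information as a sum of elementary ones. For general inequalities between principal minors see Hall & Johnson (2008) and Boege & Bouthat (2026).

Our families need not contain a test for every pair of variables, or add up to the deviance of any model. There is thus no identity to exploit, and no graph is given in advance. Our main contributions are a necessary and sufficient condition in this generality, and a description of the minimal families that violate it. The condition is stated in § 2 and its necessity is proved in § 3. In § 4 we consider independence throughout a graphical model.

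### 1·2. *Background on Gaussian likelihood ratios*

Let $V=\{1,\ldots,p\}$. A *statement* is a triple $f=(A_f,B_f\mid S_f)$ of disjoint subsets of $V$, with $A_f$ and $B_f$ nonempty. It stands for the hypothesis that $X_{A_f}$ and $X_{B_f}$ are independent given $X_{S_f}$. Its *support* is $K_f=A_f\cup B_f\cup S_f$. A *family* is a finite list of statements, in which repetitions count as different members.

For a positive definite matrix $W$ with principal submatrices $W_U$, put

$$\Lambda_f(W)=\frac{\det W_{K_f}\,\det W_{S_f}}{\det W_{A_f\cup S_f}\,\det W_{B_f\cup S_f}}\leqslant 1 .$$

If $W$ is the sum-of-products matrix of $n$ observations from $N_p(0,\Sigma)$, then $-n\log\Lambda_f$ is the deviance for testing $f$. If $A_f$ and $B_f$ are singletons, then $\Lambda_f=1-r_f^2$, where $r_f$ is the sample partial correlation.

Throughout, $\Sigma$ is positive definite and $W$ has the Wishart distribution $W_p(n,\Sigma)$, with density proportional to

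$$\det(\Sigma)^{-n/2}\det(W)^{(n-p-1)/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}W)\}.$$

We allow any real $n>p-1$, and need two standard facts.

First, if $f$ holds under $\Sigma$, the law of $\Lambda_f$ does not depend on $\Sigma$. It is that of a product of independent beta variables with parameters $(n-|S_f|-|B_f|-i)/2$ and $|B_f|/2$, for $0\leqslant i<|A_f|$ (Anderson, 2003, § 8.4). The smallest first parameter is $\kappa_f=(n-|K_f|+1)/2$, and it occurs once. Conditioning on the other factors gives

$$\operatorname{pr}(\Lambda_f\leqslant\varepsilon)=O(\varepsilon^{\kappa_f})\qquad(\varepsilon\to0).\tag{1}$$

The bound persists for any fixed $\Sigma$, since the density of $W$ is at most a constant multiple of that of $W_p(n,\tau I)$, where $\tau$ is the largest eigenvalue of $\Sigma$.

Secondly, suppose that $U_1\cup U_2=V$, $U_1\cap U_2=S_f$, $A_f\subseteq U_1$ and $B_f\subseteq U_2$. If $X_{U_1}$ and $X_{U_2}$ are independent given $X_{S_f}$, then

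$$\Lambda_f\ \text{is independent of}\ (W_{U_1},W_{U_2}).\tag{2}$$

Indeed, the pair on the right is complete and sufficient for this conditional independence model, and $\Lambda_f$ is ancillary, so Basu's theorem applies. The same is true of $r_f$.

### 1·3. *Moves between decomposable graphs*

A graph is decomposable if it has no chordless cycle of length four or more. Induced subgraphs of decomposable graphs are decomposable, as is the result of gluing two decomposable graphs along a complete set.

Let $g$ be decomposable. Suppose that $A_f\cup S_f$ and $B_f\cup S_f$ are complete in $g$, and that $S_f$ separates $A_f$ from $B_f$. The *move* $f$ adds all edges between $A_f$ and $B_f$. It inserts the complete set $K_f$ between two induced subgraphs of $g$, so the result is decomposable. Multiple-edge moves of this kind are used by Green & Thomas (2013).

The single-edge moves are exactly the legal additions of Giudici & Green (1999). For, if $(a,b)$ can be added, the common neighbours of $a$ and $b$ form a complete set. This set separates $a$ from $b$, since a shortest path avoiding it would close a chordless cycle with the new edge.

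Any two nested decomposable graphs are joined by a sequence of single-edge moves (Frydenberg & Lauritzen, 1989). We say that a family *lies on* a sequence of moves if its members occur, in some order, as different moves of that sequence.

## 2. The characterisation

### 2·1. *Reducible families*

For a family $F$, let $G(F)$ be the graph on $V$ in which two vertices are adjacent if they lie in a common support. A member $f$ is *removable* from $F$ if $S_f$ separates $A_f$ from $B_f$ in $G(F\setminus f)$. The family is *reducible* if it can be emptied by removing one removable member at a time. An *obstruction* is a nonempty family with no removable member.

A removable member stays removable when others are discarded. Hence $F$ is reducible if and only if it contains no obstruction, and the order of removal is immaterial. Reducibility can therefore be decided by at most $|F|^2$ tests of graph separation.

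Given a graph $g_0$, we define removability and reducibility *relative to* $g_0$ in the same way, with $g_0\cup G(F\setminus f)$ in place of $G(F\setminus f)$.

**Lemma.** *A family is reducible relative to $g_0$ if and only if it lies on a sequence of moves starting from a decomposable supergraph of $g_0$. If $g_0$ is decomposable, the sequence can be taken to start from $g_0$.*

*Proof.* Suppose that $F$ lies on such a sequence, and let $f$ be its last member to occur. The graph just before that move contains $g_0\cup G(F\setminus f)$, so $f$ is removable. Now use induction.

Conversely, we show by induction on $|F|$ that the sequence can be made to end at any decomposable graph $g$ containing $g_0\cup G(F)$. This is trivial if $F$ is empty. Otherwise let $f$ be removable. Partition $V\setminus S_f$ into a set containing $A_f$ and a set containing $B_f$, with no edge of $g_0\cup G(F\setminus f)$ between them. Delete from $g$ all edges between these two sets.

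The resulting graph $g^-$ consists of two induced subgraphs of $g$ glued along the complete set $S_f$, so it is decomposable. It contains $g_0\cup G(F\setminus f)$, so $F\setminus f$ lies on a sequence ending at $g^-$. The move $f$ can be made from $g^-$, and yields a subgraph of $g$. Single-edge moves then lead to $g$. If $g_0$ is decomposable, single-edge moves also lead from $g_0$ to the start of the sequence. □

### 2·2. *The main result*

Consider a random vector $X$ whose marginal entropies $H(X_U)$, relative to a product measure, are all finite. Let $I_f$ be the conditional mutual information of $X_{A_f}$ and $X_{B_f}$ given $X_{S_f}$, and let $T=\sum_vH(X_v)-H(X)$ be the total correlation. For a Gaussian vector with correlation matrix $R$, we have $I_f=-\frac12\log\Lambda_f(R)$ and $T=-\frac12\log\det R$.

**Theorem 1.** *For any family $F$, the following are equivalent:*

(a) *$F$ lies on a sequence of moves starting from the empty graph;*

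(b) *$F$ is reducible;*

(c) *the $\Lambda_f$ $(f\in F)$ are mutually independent for every diagonal $\Sigma$ and every $n>p-1$;*

(d) *they are mutually independent for at least one $\Sigma$ and one $n>p-1$;*

(e) *$\det R\leqslant\prod_{f\in F}\Lambda_f(R)$ for every positive definite correlation matrix $R$;*

(f) *$\sum_{f\in F}I_f\leqslant T$ for every random vector with finite marginal entropies.*

*If all the $A_f$ and $B_f$ are singletons, $\Lambda_f$ may be replaced by $r_f$ in* (c) *and* (d).

The consequences of (a) are classical, and we dispose of them first. Conditions (a) and (b) are equivalent by the Lemma. Repeated use of (2) shows that (b) implies (c), which implies (d).

For decomposable $g$, let $H_g$ be the sum of the entropies of the cliques minus that of the separators. By the gluing description in § 1·3, the move $f$ reduces $H_g$ by $I_f\geqslant0$. Any sequence from the empty graph can be continued to the complete graph, and the total reduction is then $T$. Thus (a) implies (f), of which (e) is the Gaussian case.

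It remains to show that an obstruction rules out (d) and (e). This is done in § 3. Note that (d) does not require the hypotheses to be true.

*Example* 1. For ordinary correlations, reducibility says that the pairs of variables form a forest. This is the case considered by Brown (1987).

*Example* 2. The family $(1,3\mid5)$, $(2,4\mid5)$, $(1,2\mid3,4)$ is an obstruction, although each two of its members form a reducible family. The three partial correlations are therefore pairwise independent for diagonal $\Sigma$, but mutually independent for no $\Sigma$. Replacing $(2,4\mid5)$ by $(2,4\mid6)$ makes the family reducible.

*Example* 3. The family $(1,5\mid2)$, $(2,6\mid3)$, $(3,7\mid4)$, $(4,8\mid1)$ is reducible, although $G(F)$ has a chordless four-cycle. The decomposable graphs in (a) may thus need edges that are not visible in the family.

## 3. Minimal obstructions, and nearly singular matrices

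### 3·1. *The structure of a minimal obstruction*

For ordinary correlations a minimal obstruction is a cycle. Deleting one edge leaves a path, whose consecutive edges are linked by distinct vertices not on the deleted edge. In general the supports can overlap in far more complicated ways, but this feature survives.

**Theorem 2.** *Let $O$ be an obstruction and let $e\in O$. Suppose that no proper subfamily containing $e$ is an obstruction. Then there is a tree whose nodes are the members of $O\setminus e$ and whose links are labelled by distinct vertices outside $K_e$, the label of each link $hh'$ lying in $K_h\cap K_{h'}$.*

The proof is deferred to the Appendix. Labelled trees of this kind are familiar from hypergraphic matroids; see Frank et al. (2003). Counting labels shows that a minimal obstruction with $m$ members satisfies

$$2\leqslant m\leqslant p-|K_e|+2\leqslant p.\tag{3}$$

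### 3·2. *Nearly singular matrices*

Testing a determinantal inequality on perturbations of singular matrices is a standard device; see Hall & Johnson (2008). Here Theorem 2 lets us make all $m$ statistics small using only $m-1$ small eigenvalues. Counting the ways of doing so gives a probability bound for every $n$.

**Proposition.** *Let $O$ be a minimal obstruction with $m$ members whose supports cover $V$, and let $n>p-1$. Put $\kappa=\sum_{f\in O}\kappa_f$ and $\gamma=(n+m-p-1)/2>0$. There are positive constants $c$ and $C$ and, for all small $\varepsilon>0$, a set $\mathcal E_\varepsilon$ of positive definite matrices with eigenvalues at most $2$, such that:*

(i) *for $W\in\mathcal E_\varepsilon$ and $f\in O$, both $\det W_{K_f}$ and $\Lambda_f(W)$ are at most $C\varepsilon$, while the eigenvalues of $W_{A_f\cup S_f}$ and $W_{B_f\cup S_f}$ are at least $c$;*

(ii) *some $W\in\mathcal E_\varepsilon$ has determinant $\varepsilon^{m-1}$ and diagonal entries at most $1$;*

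(iii) *if $W\sim W_p(n,I)$, then $\operatorname{pr}(W\in\mathcal E_\varepsilon)\geqslant c\,\varepsilon^{\kappa-\gamma}$.*

*Proof.* Consider arrays $\lambda=(\lambda_f:f\in O)$ of vectors in $\mathbb R^p$ such that $\lambda_f$ vanishes outside $K_f$ and $\sum_f\lambda_f=0$. They form a linear space of dimension $q+1$, where

$$q=\sum_f|K_f|-p-1 .$$

Call an array *regular* if two conditions hold for every $e\in O$. The first is that the restrictions of the $\lambda_f$ $(f\neq e)$ to $V\setminus K_e$ have rank $m-2$. This is the largest possible rank, since they sum to zero. The second is that $\lambda_e$ vanishes identically on neither $A_e$ nor $B_e$.

Each requirement can be met by some array. For the rank condition, take the tree of Theorem 2. For each link $hh'$ with label $v$ put $\lambda_h(v)=1$ and $\lambda_{h'}(v)=-1$, and set all other entries to zero. This gives the incidence matrix of a tree on $m-1$ nodes, which has rank $m-2$. The second condition can be met on $A_e$ and on $B_e$ because $e$ is not removable, so that both sets meet other supports. Each requirement therefore fails only on a proper algebraic subset, and the regular arrays form a dense open set.

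Let $\lambda$ be regular and let $L$ be the span of the $\lambda_f$. If $\sum_fc_f\lambda_f$ vanishes outside $K_e$, the $c_f$ $(f\neq e)$ are all equal, so the combination is a multiple of $\lambda_e$. In particular, the only linear relations among the $\lambda_f$ are multiples of $\sum_f\lambda_f=0$. Thus $L$ has dimension $d=m-1$, which is less than $p$ by (3). Moreover, $L$ contains no nonzero vector supported in $A_e\cup S_e$ or in $B_e\cup S_e$.

It also follows that $L$ determines each $\lambda_e$ up to a scalar, and hence $\lambda$ up to a common scalar. So $\lambda\mapsto L$ induces a smooth injection from an open subset of $q$-dimensional projective space into the Grassmannian of $d$-dimensional subspaces of $\mathbb R^p$. By the constant rank theorem, this map is an immersion near a point of maximal rank. Its image therefore contains a compact embedded $q$-dimensional disc $\mathcal L$.

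Measure the distance between subspaces by the operator norm of the difference of their orthogonal projections. Let $\mathcal E_\varepsilon$ consist of the matrices $W$ satisfying the following:

- the $d$ smallest eigenvalues lie in $(0,\varepsilon]$ and the others lie in $[1,2]$;
- the span $M$ of the eigenvectors of the $d$ smallest eigenvalues is within $\varepsilon^{1/2}$ of some $L\in\mathcal L$.

For such $W$ and any unit vector $x$,

$$\operatorname{dist}(x,M)^2\leqslant x'Wx\leqslant\varepsilon+2\operatorname{dist}(x,M)^2 .$$

Taking $x$ proportional to $\lambda_f$ shows that $W_{K_f}$ has an eigenvalue at most $3\varepsilon$. By compactness, unit vectors supported in $A_f\cup S_f$ or in $B_f\cup S_f$ are at distance bounded away from zero from all $L\in\mathcal L$, and hence from $M$. This proves (i). For (ii), take the matrix with eigenvalue $\varepsilon$ on some $L\in\mathcal L$ and eigenvalue $1$ on its orthogonal complement.

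Under $W_p(n,I)$ the subspace $M$ is uniformly distributed and independent of the eigenvalues. These have density proportional to

$$\prod_i l_i^{(n-p-1)/2}e^{-l_i/2}\prod_{i<j}|l_i-l_j|$$

(Anderson, 2003, § 13.3). Rescaling the $d$ smallest shows that the condition on the eigenvalues has probability of order $\varepsilon^{d(n-p+d)/2}$. The Grassmannian has dimension $d(p-d)$, so the condition on $M$ has probability at least a constant multiple of $\varepsilon^{\{d(p-d)-q\}/2}$. The two exponents sum to $(dn-q)/2=\kappa-\gamma$, which proves (iii). □

### 3·3. *Completion of the proof, and two consequences*

Suppose that $F$ is not reducible, and let $O\subseteq F$ be a minimal obstruction. We apply the Proposition to the variables in its supports.

For any fixed $\Sigma$, the ratio of the density of $W_p(n,\Sigma)$ to that of $W_p(n,I)$ is bounded away from zero on bounded sets. Hence, for some $c'>0$,

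$$\operatorname{pr}(\Lambda_f\leqslant C\varepsilon\text{ for all }f\in O)\geqslant c'\varepsilon^{\kappa-\gamma}.$$

If the statistics were independent, this probability would be $O(\varepsilon^\kappa)$ by (1). Thus (d) fails, and it then fails for the $r_f$ as well.

Next let $R$ be the correlation matrix of the matrix in (ii), extended to the remaining variables by an identity block. Then

$$\det R\geqslant\varepsilon^{m-1},\qquad\prod_{f\in F}\Lambda_f(R)\leqslant\prod_{f\in O}\Lambda_f(R)=O(\varepsilon^m).\tag{4}$$

Thus (e) fails, and Theorem 1 is proved.

**Corollary 1.** (i) *For diagonal $\Sigma$, if every subfamily of at most $p$ statistics is mutually independent, so is the whole family.*

(ii) *For a minimal obstruction with $m$ members, the smallest constant $t$ such that $\sum I_f\leqslant tT$ always holds is $m/(m-1)$.*

(iii) *If a family satisfies $\sum I_f\leqslant tT$ for all nonsingular Gaussian vectors, for some $t<p/(p-1)$, then it is reducible.*

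*Proof.* Part (i) follows from Theorem 1 and (3). For (ii), sum inequality (f) over the $m$ subfamilies with $m-1$ members; the constant cannot be improved, by (4). Part (iii) follows from (3) and (4). □

A cycle of $p$ ordinary correlations shows that neither $p$ nor $p/(p-1)$ can be improved.

The theorem also applies to prior distributions. For the complete graph, Giudici & Green (1999) take $\Sigma\sim\text{IW}(\alpha,\Phi)$ with $\alpha>0$, so that $\Sigma^{-1}\sim W_p(\alpha+p-1,\Phi^{-1})$. Put $f^*=(A_f,B_f\mid V\setminus K_f)$. Jacobi's identity for complementary minors gives $\Lambda_f(\Sigma)=\Lambda_{f^*}(\Sigma^{-1})$, and the corresponding partial correlations differ only in sign.

**Corollary 2.** *A family $F$ of partial correlations of $\Sigma$ is mutually independent under some inverse Wishart law if and only if $(f^*:f\in F)$ is reducible. It is then mutually independent for every $\alpha>0$ and every diagonal $\Phi$.*

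## 4. Independence throughout a graphical model

### 4·1. *Directed models*

Let $D$ be a directed acyclic graph on $V$. Its Gaussian model $M(D)$ consists of the covariance matrices generated by regressing each $X_v$ on its parents $X_{\mathrm{pa}(v)}$, with coefficient vector $\beta_v$ and residual variance $\sigma_v^2$. Let $F_D$ consist of the statements $f_v=(v,\mathrm{pa}(v)\mid\emptyset)$ for the vertices that have parents.

The family $F_D$ is reducible, in reverse topological order, and $G(F_D)$ is the moral graph of $D$. If $R$ is the sample correlation matrix, the deviance against the saturated model is

$$\operatorname{dev}(D)=n\Big(\sum_{f\in F_D}\log\Lambda_f-\log\det R\Big).\tag{5}$$

**Theorem 3.** *Fix $n>p-1$, and let every statement in $F$ hold throughout $M(D)$. The following are equivalent:*

(a) *$F\cup F_D$ is reducible;*

(b) *the $\Lambda_f$ $(f\in F)$ are mutually independent for every $\Sigma\in M(D)$;*

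(c) *$-n\sum_{f\in F}\log\Lambda_f\leqslant\operatorname{dev}(D)$ for every positive definite $W$.*

*Proof.* Conditions (a) and (c) are equivalent by (5) and Theorem 1.

Suppose that (a) fails. Take a minimal obstruction $O\subseteq F\cup F_D$, and restrict attention to the variables in its supports. Since $F_D$ is reducible, $O$ meets $F$. For each $f_v\in O$, put $\sigma_v^2=\varepsilon$ and draw $\beta_v$ independently and uniformly from a large fixed ball. For all other vertices put $\beta_v=0$ and $\sigma_v^2=1$.

Relative to $W_p(n,I)$, the density of $W$ has one factor

$$\varepsilon^{-n/2}\exp\{-s_v(\beta_v)/(2\varepsilon)+W_{vv}/2\}$$

for each $f_v\in O$, where $s_v$ is the residual sum of squares. On $\mathcal E_\varepsilon$, part (i) of the Proposition shows that the minimiser $\hat\beta_v$ of $s_v$ is bounded, and that

$$s_v(\beta)\leqslant O(\varepsilon)+2\|\beta-\hat\beta_v\|^2.$$

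Integrating over $\|\beta_v-\hat\beta_v\|\leqslant\varepsilon^{1/2}$, we find that the average of the factor is at least a constant multiple of $\varepsilon^{-(n-|\mathrm{pa}(v)|)/2}=\varepsilon^{-\kappa_{f_v}}$. Under this mixture, $\mathcal E_\varepsilon$ therefore has probability at least a constant multiple of $\varepsilon^{\kappa'-\gamma}$, where $\kappa'=\sum_{f\in O\cap F}\kappa_f$.

If (b) held, the statistics in $O\cap F$ would have the same joint law for every $\Sigma\in M(D)$, and hence under the mixture. By (1), the probability of $\mathcal E_\varepsilon$ would be $O(\varepsilon^{\kappa'})$. Thus (b) fails.

Now assume (a), with $F$ nonempty. Delete from $D$ all vertices that are neither in a support of $F$ nor ancestors of such a vertex. We claim that some $f\in F$ is removable from $E=F\cup F_D$. Since $X$ is Markov with respect to the moral graph, (2) then shows that $\Lambda_f$ is independent of the other statistics, and (b) follows by induction.

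Let $Q$ be the set of vertices $v$ for which $f_v$ is removable from $E$. If $Q$ is empty, the claim follows from reducibility. Otherwise delete from $G(E)$ the edges between $v$ and $\mathrm{pa}(v)$, for all $v\in Q$. For each such $v$, draw an arrow from the resulting component containing $\mathrm{pa}(v)$ to that containing $v$. Removability means that each arrow is a bridge, so the arrows form a forest. Some component $Z$ is therefore entered by an arrow, at $v$ say, and left by none.

The vertex $v$ lies in a support of $F$ or has a child, so the members of $E$ supported in $Z$ form a nonempty family. This family has a removable member. Any path in $G(E)$ that leaves $Z$ must return through the same vertex, so that member is removable from $E$. It is not an $f_w$ with $w\in Q$, since those supports lie in no single component. Hence it belongs to $F$. □

### 4·2. *Undirected models*

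For an undirected graph $g$, let $M(g)$ consist of the covariance matrices whose inverses vanish at all nonadjacent pairs of distinct vertices. Write $\operatorname{dev}(g)$ for the deviance of this model. Even if $g$ is not decomposable, independence is governed by moves between decomposable graphs.

**Theorem 4.** *Fix $n>p-1$, let $g$ be any undirected graph, and let every statement in $F$ hold throughout $M(g)$. The following are equivalent:*

(a) *$F$ lies on a sequence of moves starting from a decomposable supergraph of $g$, which can be taken to be $g$ itself if $g$ is decomposable;*

(b) *$F$ is reducible relative to $g$;*

(c) *the $\Lambda_f$ $(f\in F)$ are mutually independent for every $\Sigma\in M(g)$;*

(d) *$-n\sum_{f\in F}\log\Lambda_f\leqslant\operatorname{dev}(g)$ for every positive definite $W$.*

*Proof.* Conditions (a) and (b) are equivalent by the Lemma, and (b) implies (c) by (2). Along a sequence of moves leading to the complete graph, the deviances of the moves add up to that of the initial graph. This is at most $\operatorname{dev}(g)$, so (a) implies (d).

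Suppose that (b) fails. Some nonempty $F'\subseteq F$ then has no member that is removable relative to $g$. Regard each edge $(u,v)$ of $g$ as the statement $(u,v\mid\emptyset)$. For each $f\in F'$, choose a path from $A_f$ to $B_f$ that witnesses its non-removability. Then $F'$, together with the edges of $g$ used by these paths, is an obstruction, since the ends of each such edge are also connected through the rest of its path and $K_f$. Call this construction *pruning*.

Among the obstructions that consist of at least one member of $F$ and possibly some edges of $g$, let $O$ be minimal. We show that its edges form a forest. Suppose instead that they include a cycle $Z$ of length $k$.

If $Z$ avoids the supports of all members of $O\cap F$, delete one edge of $Z$. Witnessing paths can go round the other way, so pruning gives a smaller obstruction.

Otherwise $Z$ meets $K_e$ for some $e\in O\cap F$, and Theorem 2 applies to $O$ and $e$. At most $k-1$ labels are available for links incident with the $k$ members of $Z$. A proper subset of $k$ nodes of a tree is incident with at least $k$ links, so $O\setminus e=Z$. Pruning then replaces $Z$ by a path, and again gives a smaller obstruction.

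Orient each tree of the forest away from a root. This gives a directed acyclic graph $D$ such that $M(D)\subseteq M(g)$ and $O\subseteq F\cup F_D$. Since $\operatorname{dev}(g)\leqslant\operatorname{dev}(D)$, Theorem 3 shows that (c) and (d) both fail. □

*Example* 4. Let $g$ be the cycle through $1,\ldots,6$ in order. The tests of $(2,4\mid1,3)$ and $(1,5\mid4,6)$ are independent throughout $M(g)$, although $g$ is not decomposable.

*Example* 5. Let $g$ have only the edges $(1,3)$ and $(2,4)$. The tests of $(1,2\mid\emptyset)$ and $(3,4\mid\emptyset)$ are independent for diagonal $\Sigma$, but not throughout $M(g)$.

*Remark.* At an individual nondiagonal $\Sigma$, reducibility is necessary for independence, but Example 5 shows that it is not sufficient. We do not characterise independence at each such matrix separately.

## Appendix

### *Proof of Theorem 2*

*Preliminaries.* For each $f\in O$ choose a shortest path in $G(O\setminus f)$ from $A_f$ to $B_f$ that avoids $S_f$, and call it the *route* of $f$. Its interior vertices lie outside $K_f$. Let $a_f$ and $b_f$ be its ends, and replace $f$ by $(a_f,b_f\mid K_f\setminus\{a_f,b_f\})$. The supports are unchanged, the new family is an obstruction, and any obstruction within it corresponds to one within $O$. We may therefore assume that $A_f=\{a_f\}$ and $B_f=\{b_f\}$.

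To each edge of the route of $f$ assign a *carrier*, that is, a member of $O\setminus f$ whose support contains the edge. For $E\subseteq O$, let $K_E$ be the union of its supports, and let $G_f(E)$ be $G(E\setminus f)$ with the vertices of $S_f$ deleted.

Call a nonempty set $P\subseteq O\setminus e$ *tight* if it has a spanning tree with distinct labels, the label of each link $hh'$ lying in $K_h\cap K_{h'}$ and in no support of a member of $O\setminus P$. We must show that $O\setminus e$ is tight.

Singletons are tight. The union of two intersecting tight sets is also tight. To see this, extend the tree of the first by links of the second. Each added link has an end outside the first set, so its label has not been used. The maximal tight sets therefore partition $O\setminus e$. We call these sets, and also $\{e\}$, *parts*. Suppose that $O\setminus e$ has more than one part. We use three observations.

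(I) If a part $P$ is contained in $E$ and $f\notin P$, then $K_P\setminus S_f$ lies in one component of $G_f(E)$. This is because the labels of $P$ lie outside $K_f$.

(II) A collection of two or more parts, not including $\{e\}$, cannot be connected by links with distinct labels, where each label lies in supports from both parts it joins and in no support outside the collection. Such labels differ from those inside the parts, so the union would be tight.

(III) For each part $P\neq\{e\}$, the family $O\setminus P$ has a removable member $f$, by minimality. We say that $f$ *needs* $P$. The components of $a_f$ and $b_f$ in $G_f(O\setminus P)$ are distinct, and we call them the two *sides*. The route of $f$ has a carrier in $P$. Followed from either end until the first such carrier is reached, it stays in one side and arrives at a vertex of $K_P$. We call this stretch the *lead* of that side, and its last vertex the *tip*.

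*Pockets.* Suppose that $f\neq e$ needs $P$, and let $Q$ be the part containing $f$. Choose a side, with tip $w$. Let $U$ be the component of $w$ in $G_f\{O\setminus(P\cup Q)\}$, and let $Z$ consist of the members outside $P\cup Q$ whose supports meet $U$. These supports lie in $U\cup S_f$, and $Z$ is a union of parts by (I). If $e\notin Z$, we call $(P,f,U)$ a *pocket* with *contents* $Z$. In that case $K_e$ is disjoint from $U$.

Pockets exist. If every part of $O\setminus e$ contained a carrier of the route of $e$, the interior vertices of that route would connect them all, contrary to (II). So some part $P$ contains no such carrier, and a member $f$ that needs $P$ is not $e$. The set $K_e\setminus S_f$ lies in one component of $G_f(O\setminus P)$, so one side avoids $K_e$. That side gives a pocket.

Choose a pocket $(P,f,U)$ with $|Z|$ as small as possible. We obtain a contradiction by constructing one with smaller contents.

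*Step* 1: *some part $P'\subseteq Z$ contains no carrier of the route of $f$.* Close the route into a cycle by an edge from $b_f$ to $a_f$ with carrier $f$. Each vertex of the cycle that lies in $U$ links the carriers of its two edges, and belongs to no support outside $P\cup Q\cup Z$. An edge with carrier in $Z$ has both ends in $U$. Going round the cycle, these links therefore connect every carrier in $Z$ to $P$ or to $Q$.

The links also connect $P$ to $Q$. Indeed, starting from $w$ and going back along the lead, we stay in $U$ until we meet a carrier in $Q$, at the latest $f$ itself. If every part in $Z$ contained a carrier, then $P$, $Q$ and the parts in $Z$ would be connected, contrary to (II).

Now let $f'$ need $P'$, and let $Q'$ be the part containing $f'$. By Step 1, $f'\neq f$. The set $K_f\setminus S_{f'}$ lies in one component of $G_{f'}(O\setminus P')$. We can therefore choose a side $U^*$ for $P'$ and $f'$ that is disjoint from $K_f$.

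*Step* 2: *$U^*$ avoids the support of every member of $(P\cup Q)\setminus Q'$.* Suppose first that $Q\neq Q'$. If $Q=\{f\}$, then $U^*$ avoids $K_Q$ by its choice. Otherwise $K_f$ contains a label of $Q$, which lies outside $K_{f'}$. By (I), $K_Q\setminus S_{f'}$ then lies in a component of $G_{f'}(O\setminus P')$ that meets $K_f$. This component is not $U^*$.

Suppose next that $P\neq Q'$. Then $K_{f'}\setminus S_f$ lies in one component of $G_f(O\setminus P)$, so one of the two sides for $P$ and $f$ avoids $K_{f'}$. The lead of that side has no vertex in $K_{f'}$ and no carrier in $P'$. It is therefore a path in $G_{f'}(O\setminus P')$ from $K_f$ to $K_P$. By (I), $K_P\setminus S_{f'}$ also lies in a component that meets $K_f$, and so avoids $U^*$.

*Step* 3: *the smaller pocket.* Let $w'$ be the tip of $U^*$, and let $U'\subseteq U^*$ be the component of $w'$ in $G_{f'}\{O\setminus(P'\cup Q')\}$. Since $w'\in K_{P'}\subseteq U\cup S_f$ and $w'\notin K_f$, we have $w'\in U$.

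Consider any member $h\notin P'\cup Q'$ whose support meets $U'\cap U$. By Step 2, $h\notin P\cup Q$, so $h\in Z$. Hence

$$K_h\cap U'\subseteq(U\cup S_f)\setminus K_f\subseteq U .$$

As $U'$ is connected, it follows that $U'\subseteq U$, and that every member outside $P'\cup Q'$ whose support meets $U'$ belongs to $Z\setminus P'$.

Finally, going back along the lead from $w'$ as in Step 1 shows that $K_{Q'}$ meets $U'$. Since $K_e$ avoids $U$, we have $Q'\neq\{e\}$, and so $f'\neq e$. Thus $(P',f',U')$ is a pocket with contents contained in $Z\setminus P'$. This contradicts the choice of $Z$, and $O\setminus e$ is tight. □

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Hoboken, NJ: Wiley.

Bedford, T. & Cooke, R. M. (2002). Vines—a new graphical model for dependent random variables. *Ann. Statist.* **30**, 1031–68.

Boege, T. & Bouthat, L. (2026). Sharp inequalities for products of principal minors of positive definite matrices. arXiv:2606.23632.

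Brown, T. C. (1987). Independent subsets of correlation and other matrices. *Ann. Prob.* **15**, 416–22.

Frank, A., Király, T. & Kriesell, M. (2003). On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Appl. Math.* **131**, 373–83.

Frydenberg, M. & Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* **76**, 539–55.

Giudici, P. & Green, P. J. (1999). Decomposable graphical Gaussian model determination. *Biometrika* **86**, 785–801.

Green, P. J. & Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika* **100**, 91–110.

Hall, H. T. & Johnson, C. R. (2008). Bounded ratios of products of principal minors of positive definite matrices. arXiv:0806.2645.

Johnson, C. R. & Barrett, W. W. (1985). Spanning-tree extensions of the Hadamard–Fischer inequalities. *Lin. Algeb. Applic.* **66**, 177–93.

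Kashimura, T., Sei, T., Takemura, A. & Tanaka, K. (2011). Properties of semi-elementary imsets as sums of elementary imsets. arXiv:1105.6027.

Kurowicka, D. (2014). Joint density of correlations in the correlation matrix with chordal sparsity patterns. *J. Mult. Anal.* **129**, 160–70.

Lauritzen, S. L. (1996). *Graphical Models.* Oxford: Oxford University Press.

Lewandowski, D., Kurowicka, D. & Joe, H. (2009). Generating random correlation matrices based on vines and extended onion method. *J. Mult. Anal.* **100**, 1989–2001.
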